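# The Tractability Frontier of Quantified Constraint Satisfaction Problems on Globally Consistent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we classify Quantified Constraint Satisfaction Problems (QCSPs) with globally consistent constraint networks. The parameters are fixed bounds on the arity $r\ge2$, the domain size $d$, and the Helly number $h$ of the support sets, where $2\le h\le d$. First, we show that quantified arc consistency decides binary QCSPs on strongly path consistent row or tree convex networks, which answers a question of Gao, Yin, and Zhou. Second, we prove that the binary globally consistent case is tractable if $h=2$ or $d+h\le8$, and PSPACE-complete otherwise. For larger arities, the case $r=3$, $d=2$ is tractable and all others are PSPACE-complete. Finally, we show that the row convex class becomes PSPACE-complete, already with three values, if either convexity or path consistency is required only in the direction of the prefix.

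## Introduction

A Constraint Satisfaction Problem (CSP) asks for an assignment that satisfies a network of constraints. In a QCSP, some variables are universally quantified, and we look for a strategy that answers all of their values. QCSPs are PSPACE-complete, so it is natural to ask which tractable classes of CSPs survive quantification. Quantified 2-satisfiability is tractable (Aspvall, Plass, and Tarjan 1979), and so are QCSPs over a language closed under a majority operation (Börner et al. 2009).

Many hybrid tractable classes of CSPs rest on a different principle: an intersection property of the support sets turns local consistency into global consistency. This is the case for small domains (Dechter 1992), for row convex constraints (van Beek and Dechter 1995), and for tree convex constraints (Zhang and Yap 2006). The last paper develops the principle in general. Kong, Li, and Sioutis (2017) relate the Helly property to directional path consistency.

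Gao, Yin, and Zhou (2011) carried the broken-triangle property over to QCSPs. Under this property, the support sets of compatible earlier values are nested, and quantified arc consistency decides the problem. They left row and tree convex constraints open. This raises two questions. Do these classes remain tractable under quantification? How much further can the intersection property be weakened?

We first prove that strongly path consistent, row or tree convex binary networks remain tractable, for every prefix and domain size. We then classify globally consistent networks by arity $r$, domain size $d$, and Helly number $h$, where $2\le h\le d$:

| Arity bound | Tractable | PSPACE-complete |
|---|---|---|
| $r=2$ | $h=2$ or $d+h\le8$ | $h\ge3$ and $d+h\ge9$ |
| $r=3$ | $d=2$ | $d\ge3$ |
| $r\ge4$ | none | all |

Quantified arc consistency does not decide the binary cases $(d,h)=(4,4)$ and $(5,3)$, and we give a new algorithm for them. Lastly, we show that the directional form of the broken-triangle result does not extend to convexity. If nested support sets are replaced by intersecting intervals, the problem is PSPACE-complete on three values.

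Two earlier results are closest to ours. Stergiou (2008) introduced directional *quantified* path consistency, whereas our hypotheses concern only the classical network. Coste-Marquis et al. (2006) proved that quantified Boolean formulas stay PSPACE-complete when the matrix is given by all its prime implicates. Our use of innermost universal variables is in the spirit of that work. Our Boolean results locate its exact threshold, between implicates of length three and four.

## Preliminaries

### Problem Definitions

**Definition 1.** A QCSP $P$ consists of finitely many variables ordered by a prefix, a quantifier and a nonempty finite domain $D(x)$ for each variable $x$, and a set of constraints given by tables. Constraints have arity at least two, and no two have the same set of variables. The *network* of $P$ is obtained by ignoring the quantifiers.

The variables are assigned in prefix order. A *strategy* chooses each existential value as a function of the earlier values. Its *scenarios* are the complete assignments that result from all choices of universal values. A *solution* is a strategy whose scenarios satisfy all constraints, and $P$ is *satisfiable* if it has one. Two QCSPs are *equivalent* if both or neither are satisfiable. Satisfiability is in PSPACE.

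In a binary network, we regard values of different variables as distinct objects. Two such values are *compatible* unless a constraint forbids the pair. A value is compatible with itself and with no other value of its own variable. A *clique* is a set of pairwise compatible values.

### Consistency and Convexity

A partial assignment is *consistent* if it satisfies every constraint whose variables it covers. A network is *strongly $k$-consistent* if every consistent assignment to fewer than $k$ variables extends consistently to any further variable. The case $k=3$ is *strong path consistency*. A network is *globally consistent* if it is strongly $k$-consistent for all $k$. In the *directional* versions, the further variable must follow the assigned ones in the prefix.

**Definition 2.** Given a constraint on $x$ and an assignment to its other variables, the allowed values of $x$ form a *support set at $x$*. A network has *Helly number at most $h$* if, at each variable, every family of support sets with empty intersection has a subfamily of at most $h$ sets with empty intersection.

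In a binary network, $S_x(p)$ denotes the set of values of $x$ compatible with a value $p$ of another variable. The Helly number is at most the maximum domain size. A network is *row convex* if each domain has a linear order in which all its support sets are intervals. It is *tree convex* if each domain carries a tree in which they are subtrees. Pairwise intersecting subtrees of a tree have a common vertex, so both kinds have Helly number at most two.

**Definition 3.** $\mathcal G(r,d,h)$ is the class of QCSPs whose network is globally consistent and has arity at most $r$, domain size at most $d$, and Helly number at most $h$.

The next proposition is the classical argument cited in the introduction.

**Proposition 1.** *A network of arity at most $r$ and Helly number at most $h$ is globally consistent iff it is strongly $(h(r-1)+1)$-consistent. Hence, for fixed $r,d,h$, membership in $\mathcal G(r,d,h)$ can be tested in polynomial time.*

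*Proof.* If a consistent assignment does not extend to $x$, then at most $h$ of the support sets it determines at $x$ already have empty intersection. They depend on at most $h(r-1)$ assigned variables. This proves the first claim. The Helly number can be checked exhaustively, since there are at most $2^d$ distinct support sets at a variable. □

For binary QCSPs, *Quantified Arc Consistency* (QAC) (Gent et al. 2008) repeatedly deletes any value that is incompatible with a value of a later universal variable, or that has no compatible value left in some variable. It *fails* if it deletes a universal value or empties a domain. The outcome does not depend on the order of deletions, and failure implies unsatisfiability. QAC *decides* a class if it fails on every unsatisfiable member.

## Basic Tractable Class

We begin with convex constraints. Call a value *safe* if it is compatible with every value of every later universal variable.

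**Theorem 1.** *Let $P$ be a binary QCSP whose network is strongly path consistent and has Helly number at most two. Then $P$ is satisfiable iff all universal values are safe and every existential variable has a safe value. In particular, QAC decides QCSPs on strongly path consistent, row or tree convex binary networks.*

*Proof.* Every value in a scenario of a solution is safe, so the condition is necessary.

Conversely, we play so that the assigned values always form a clique of safe values. Universal moves preserve this property. At an existential variable $x$, consider the sets $S_x(p)$, where $p$ is an assigned value or a value of a later universal variable. Take two such values $p,q$, possibly equal. If one of them is assigned, they are compatible, and strong path consistency gives $S_x(p)\cap S_x(q)\ne\emptyset$. Otherwise, both sets contain a safe value of $x$. By the Helly property, all the sets have a common value. This value is safe and extends the clique.

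Finally, the condition holds whenever QAC does not fail. □

The domain size is unrestricted here. The class is still recognizable in polynomial time, because the Helly property is (Berge and Duchet 1975).

## Extended Tractable Classes

### Binary networks with small domains

We now allow larger Helly numbers. Throughout this subsection, $P$ is binary and globally consistent.

Our procedure marks values as deleted and calls the others *live*. The set $D(x)$ always denotes the original domain. There are two modes. In the *full mode*, a variable is *small* if it currently has at most two live values. In the *basic mode*, no variable is small.

**Definition 4.** A *witness* of a set $A$ of values is a clique that contains $A$ and a live value of every small variable. The set $A$ is *feasible* if it has a witness.

To test feasibility, we check that $A$ is a clique and solve a 2-satisfiability problem on the small variables. Global consistency lets us extend any witness, which gives the following fact.

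(F1) For every feasible $A$ and every variable $y$, some $a\in D(y)$ makes $A\cup\{a\}$ feasible.

The difficulty is that this value $a$ need not be live. Our first lemma is the standard majority argument (Jeavons, Cohen, and Cooper 1998).

**Lemma 1.** *A set is feasible if all its subsets of size at most two are feasible.*

*Proof.* We use induction on the size of the set $A$. Take distinct $p_1,p_2,p_3\in A$ and witnesses $W_i$ of $A\setminus\{p_i\}$. Let $W$ consist of the values that lie in at least two of the $W_i$. It contains $A$ and a live value of each small variable. Any two of its members lie in a common $W_i$, so it is a clique. □

**Lemma 2.** *Suppose that $\{a\}$ and $\{c\}$ are feasible but $\{a,c\}$ is not. Then some value $p$ incompatible with $a$ lies in every witness of $\{c\}$. Moreover, $p$ is either $c$ or a live value of a small variable.*

*Proof.* If $a$ and $c$ are incompatible, take $p=c$. Otherwise, observe that $a$ is compatible with at least one live value of each small variable. From each small variable where there is exactly one, collect that value into a set $F$. Every witness of $\{a\}$ contains $F$, so $F$ is feasible.

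If $F\cup\{c\}$ had a witness, its values on the small variables would all be compatible with $a$. Together with $a$ and $c$, they would form a witness of $\{a,c\}$. Hence, by Lemma 1, $\{c,q\}$ is infeasible for some $q\in F$. Every witness of $\{c\}$ therefore contains the other live value $p$ of the variable of $q$, and $p$ is incompatible with $a$. □

**Definition 5.** A value $a$, live or not, is *exposed* if $\{a,b\}$ is infeasible for some value $b$ of a later universal variable. We then say that $b$ exposes $a$. An existential variable is *critical* if it has at least two exposed values.

The procedure starts with all values live. As long as possible, it deletes a live value $a$ for one of the following reasons:

- (R1) $\{a\}$ is infeasible;
- (R2) $a$ is exposed;
- (R3) $a$ is incompatible with all live values of some critical variable.

It *fails* if it deletes a universal value or all values of a variable. Deletions never make an infeasible set feasible. Thus exposed values stay exposed, and critical variables stay critical.

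**Lemma 3.** *The procedure takes polynomial time, and it does not fail if $P$ is satisfiable.*

*Proof.* Each value is deleted at most once, and each step needs polynomially many feasibility tests.

Fix a solution, and assume inductively that all values in its scenarios are live. Then every scenario is a witness, so (R1) and (R3) do not apply to its values. If $a$ occurs in a scenario and $b$ is a value of a later universal variable, some scenario contains both. So (R2) does not apply to $a$ either. Every universal value occurs in a scenario, and hence the procedure cannot fail. □

Suppose from now on that the procedure has stopped without failing. No live value is exposed, so Lemma 1 gives a second fact.

(F2) If $A$ is a feasible set of live values of variables before a universal variable $u$, then $A\cup\{b\}$ is a feasible set of live values for every $b\in D(u)$.

**Lemma 4.** *Assume that either the mode is basic and $P\in\mathcal G(2,4,3)$, or the mode is full and $P\in\mathcal G(2,4,4)\cup\mathcal G(2,5,3)$. Let $y$ be critical, and let $A$ be a feasible set of live values of variables before $y$. Then $A\cup\{a\}$ is feasible for some live $a\in D(y)$.*

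*Proof.* If $y$ is small, any witness of $A$ supplies $a$. If the mode is basic and $y$ has just one live value, that value works because (R3) no longer applies.

Otherwise, $y$ has at least two live values in the basic mode, and at least three in the full mode. It also has two exposed values $\lambda,\rho$, which are deleted. By the bounds on the domain size, these are its only deleted values, and the Helly number is at most three. Let $c_\lambda$ and $c_\rho$ expose $\lambda$ and $\rho$, respectively. By (F2), both $A\cup\{c_\lambda\}$ and $A\cup\{c_\rho\}$ are feasible.

If $\{\lambda\}$ is infeasible, apply (F1) to $A\cup\{c_\rho\}$. The resulting value of $y$ is neither $\lambda$ nor $\rho$, and we are done. The same holds with $\lambda$ and $\rho$ exchanged. So we may assume that $\{a\}$ is feasible for every $a\in D(y)$.

Suppose that the conclusion is false. By Lemma 1, for each live $a\in D(y)$ there is $c_a\in A$ such that $\{a,c_a\}$ is infeasible. For every $a\in D(y)$, including $\lambda$ and $\rho$, apply Lemma 2 to $a$ and $c_a$. This gives a live value $p_a$ of another variable, which is incompatible with $a$ and lies in every witness of $\{c_a\}$.

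The sets $S_y(p_a)$ have empty intersection, so at most three of them do. All the $p_a$ with $a\ne\lambda$ lie in a witness of $A\cup\{c_\rho\}$, so their support sets intersect by global consistency. The same is true of those with $a\ne\rho$. Consequently, for some live $a$,
$$S_y(p_\lambda)\cap S_y(p_\rho)\cap S_y(p_a)=\emptyset .$$

Let $a'$ be any live value of $y$. It is not exposed, so $\{a',c_\lambda\}$ has a witness, and this witness contains $p_\lambda$. Thus $a'\in S_y(p_\lambda)$, and likewise $a'\in S_y(p_\rho)$. Hence $p_a$ is incompatible with every live value of $y$. Then (R3) applies to the live value $p_a$, a contradiction. □

**Theorem 2.** *Satisfiability in $\mathcal G(2,4,4)$ and in $\mathcal G(2,5,3)$ can be decided in polynomial time. Moreover, QAC decides $\mathcal G(2,4,3)$.*

*Proof.* Use the full mode for the first statement and the basic mode for the second. Every deletion in the basic mode is also a QAC deletion. By Lemma 3, it therefore suffices to construct a solution when the procedure does not fail.

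We play so that the set $A$ of assigned values is feasible and consists of live values. This holds initially. It is preserved at universal variables by (F2), and at critical variables by Lemma 4.

Let the next variable $y$ be existential and not critical. It has at most one exposed value. If it has one, fix a value $b$ that exposes it. To choose a move at $y$, we simulate part of the remaining play. Starting from $A$, go through the variables after $y$ in prefix order:

- At a universal variable, add $b$ if it belongs to that variable, and any value otherwise.
- At a critical variable, add a value given by Lemma 4.
- Skip all other variables.

The result is a feasible set $A'\supseteq A$ that contains a live value of every critical variable. It also contains $b$, if $b$ was defined.

By (F1), $A'\cup\{a\}$ is feasible for some $a\in D(y)$. Then $\{a\}$ is feasible, $a$ is not the exposed value of $y$, and $a$ is compatible with a live value of every critical variable. So none of (R1)–(R3) ever applied to $a$, and $a$ is live. We discard the simulation and play $a$.

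Every scenario of this strategy is a clique, so the strategy is a solution. □

### Ternary Boolean networks

An *implicate* of a Boolean function is a non-tautological clause that it implies. It is *prime* if no proper subclause is an implicate. A partial assignment extends to a model iff it falsifies no prime implicate. We identify partial assignments with sets of literals.

**Lemma 5.** *Suppose that all prime implicates of $f$ have at most three literals. Let $B$ be the 2-CNF formula obtained from the prime implicates containing $u$ or $\neg u$ by deleting that literal. Then every implicate of $\forall u\,f$ is implied by $f$ or by $B$. In particular, all prime implicates of $\forall u\,f$ have at most three literals.*

*Proof.* Let $T$ consist of the prime implicates that do not mention $u$. Then $\forall u\,f\equiv T\wedge B$. Call a partial assignment to the variables other than $u$ *good* if it extends to a model of $f$ and, separately, to a model of $B$. A complete good assignment satisfies $T\wedge B$. For the first claim, it therefore suffices to extend every incomplete good assignment $\sigma$ to a larger good one.

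We use the following observation.

(∗) Suppose that $\tau$ leaves $u$ unassigned, extends to a model of $f$, and falsifies no clause of $B$. If $\tau$ reduces a clause of $B$ to a single unassigned literal $q$, then $\tau\cup\{q\}$ extends to a model of $f$.

To see this, let $v\in\{u,\neg u\}$ be the literal deleted from that clause. The assignment $\tau\cup\{\neg v\}$ falsifies no prime implicate of $f$. It thus extends to a model, and this model satisfies $q$.

If $\sigma$ reduces a clause of $B$ to a single literal $q$, then $\sigma\cup\{q\}$ is good by (∗). Otherwise, the clauses of $B$ not satisfied by $\sigma$ form a satisfiable formula $B'$, and each has two unassigned literals.

Let $L$ be the set of unassigned literals $q$, not on $u$, such that $\sigma\cup\{q\}$ extends to a model of $f$. It is nonempty. If $q\in L$ and $(\neg q\vee q')\in B'$, then (∗) with $\tau=\sigma\cup\{q\}$ gives $q'\in L$.

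Take $q\in L$. If $B'\wedge q$ is satisfiable, then $\sigma\cup\{q\}$ is good. Otherwise, $B'\wedge\neg q$ is satisfiable, and the implication graph of $B'$ has a path from $q$ to $\neg q$. Hence $\neg q\in L$, and $\sigma\cup\{\neg q\}$ is good.

The second claim follows because the prime implicates of $B$ have at most two literals. □

**Theorem 3.** *Satisfiability in $\mathcal G(3,2,2)$ can be decided in polynomial time.*

*Proof.* The network defines a Boolean function of its two-valued variables. By global consistency, its prime implicates correspond to the minimal inconsistent partial assignments. They have at most three literals and can be listed in polynomial time.

We eliminate the variables from last to first and maintain this list. For an existential variable, we keep the prime implicates that do not mention it. For a universal variable, we test all clauses of length at most three on the other variables by Lemma 5, and keep the minimal implied ones. The problem is satisfiable iff the empty clause never appears. □

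## The PSPACE-complete Classes

Our reductions start from quantified 3-satisfiability (Stockmeyer and Meyer 1973), with three distinct variables in each clause.

A *source problem* is a binary QCSP whose domains all have size three. Source problems are PSPACE-complete. Indeed, for each clause we append an existential variable whose $i$th value is incompatible with the value falsifying the $i$th literal. We then duplicate one value of each Boolean variable.

The *split form* of a source problem is defined as follows. For each forbidden pair $(p,q)$ on variables $x,y$, append new existential copies $x',y'$ of these variables. Replace the original constraints by two sets:

- $E$ requires equality between every two variables in each group formed by a variable and all its copies.
- $M$ forbids, on each pair $x',y'$, only the corresponding pair $(p,q)$.

The split form is equivalent to the source problem. It is row convex if we order the domain of each copy with its forbidden value at one end. Each of $E$ and $M$ alone is globally consistent: $E$ consists of disjoint equality cliques, and the constraints of $M$ have disjoint scopes and nonempty support sets.

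### Binary networks

The next two constructions add values that make a network globally consistent but cannot be used by a solution.

**Lemma 6.** *A binary QCSP $P$ of domain size at most $k$ can be transformed in polynomial time into an equivalent, globally consistent binary QCSP $P'$ of domain size at most $k+2$. If $P$ has Helly number at most two, then $P'$ has Helly number at most four.*

*Proof.* Add values $\lambda,\rho$ to each existential domain, and a value $*$ to each universal domain. Then append a universal variable $u$ with domain $\{\lambda,\rho\}$. The only new forbidden pairs consist of a $\lambda$ and a $\rho$, on any two variables that have these values.

Because of $u$, a solution uses only old existential values. A universal move $*$ can be answered as though some old value had been played. Thus $P'$ is equivalent to $P$.

A clique cannot contain both a $\lambda$ and a $\rho$. By symmetry, suppose that it contains no $\rho$. Complete it with $*$ on the unassigned old universal variables and with $\lambda$ on all other unassigned variables. This proves global consistency.

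All support sets at an old universal variable contain $*$, and $u$ has only two values. At an existential variable, a support set is the complement of $\{\lambda\}$, the complement of $\{\rho\}$, or $S\cup\{\lambda,\rho\}$, where $S$ is an old support set or the old domain. A family with empty intersection must contain the first two sets, and its sets $S$ must have empty intersection. If $P$ has Helly number at most two, then two of the latter suffice. □

**Lemma 7.** *A binary QCSP $P$ of domain size at most $k$ can be transformed in polynomial time into an equivalent $P''\in\mathcal G(2,k+3,3)$.*

*Proof.* Treat the universal variables and $u$ as in Lemma 6. Replace each existential variable $x$ by two consecutive existential *twins* with domain $D(x)\cup\{*,\lambda,\rho\}$. The twins are joined by the relation
$$\{(a,a):a\in D(x)\}\ \cup\ \{(*,\lambda),(*,\rho),(\lambda,*),(\rho,*)\}.$$
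Between any other two variables, a pair is forbidden iff it consists of old values forbidden in $P$, or of a $\lambda$ and a $\rho$.

Because of $u$, a solution never gives a twin the value $\lambda$ or $\rho$. Hence it never gives a twin the value $*$ either, and twins take equal old values. Equivalence follows as before.

Consider a clique, again without a $\rho$. Complete each partly assigned pair of twins to $(a,a)$, $(*,\lambda)$, or $(\lambda,*)$, as its assigned member requires. Give each unassigned pair the values $(*,\lambda)$, give $u$ the value $\lambda$, and give each unassigned old universal variable the value $*$. Every old value added in this way repeats one already in the clique, so the result is consistent.

The support sets at a twin are singletons, the set $\{\lambda,\rho\}$, and sets containing $*$. Consider a family with empty intersection. If it contains a singleton, two sets suffice. Otherwise, it contains $\{\lambda,\rho\}$, a set that omits $\lambda$, and a set that omits $\rho$. These three suffice. The universal variables are handled as in Lemma 6. □

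**Theorem 4.** *Satisfiability in $\mathcal G(2,5,4)$ and in $\mathcal G(2,6,3)$ is PSPACE-complete.*

*Proof.* Apply Lemma 6 to the split form of a source problem, and Lemma 7 to the source problem itself. □

**Example 1.** Let $P$ have three existential Boolean variables that must be pairwise different. Then $P'\in\mathcal G(2,4,4)$ and $P''\in\mathcal G(2,5,3)$ are unsatisfiable. In both problems, the old values together with the two values of $u$ form a quantified arc consistent subproblem. QAC deletes none of them, so it decides neither class.

### Larger arities

**Theorem 5.** *Satisfiability in $\mathcal G(3,3,2)$ and in $\mathcal G(4,2,2)$ is PSPACE-complete.*

*Proof.* For the first class, take a split form and append a universal variable $u$ with domain $\{1,2,3\}$. Replace each $R\in E$ by $(u\ne1)\vee R$, and each $R\in M$ by $(u\ne3)\vee R$. The new problem is equivalent to the old one. All support sets at $u$ contain $2$, so the network is still row convex.

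A consistent partial assignment with $u=1$ or $u=3$ extends by the global consistency of $E$ or $M$, respectively. Any other one extends with $u=2$ and arbitrary remaining values.

For the second class, take a quantified 3-CNF formula with clauses $l_{j1}\vee l_{j2}\vee l_{j3}$. Append existential Boolean variables $z_{ji}$, and after them universal Boolean variables $u_j$. Replace the matrix by the following constraints:

1. $z_{j1}\vee z_{j2}\vee z_{j3}\vee u_j$, for each $j$;
2. $\neg z_{ji}\vee\neg u_j\vee l_{ji}$, for each $j,i$;
3. $\neg z_{ji}\vee\neg u_j\vee\neg z_{km}\vee\neg u_k$, whenever $l_{ji}$ and $l_{km}$ are complementary.

The third group follows from the second. The first two hold for all values of the $u_j$ iff each clause has some $z_{ji}=1$ and each $z_{ji}$ implies $l_{ji}$. So the two problems are equivalent.

Take a consistent partial assignment, and call $(j,i)$ *active* if $z_{ji}=u_j=1$. For each $j$, proceed as follows. If $u_j$ is unassigned, set it to $1$ when all three $z_{ji}$ are already $0$, and to $0$ otherwise. Then give every unassigned $z_{ji}$ the value $1-u_j$. This satisfies the first group and creates no new active pair.

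By consistency, no literal of an active pair is false, and no two such literals are complementary. Make them all true, and assign the remaining variables arbitrarily. All constraints now hold, which proves global consistency. □

We can now state the full classification.

**Theorem 6.** *Fix $r\ge2$ and $2\le h\le d$. Satisfiability in $\mathcal G(r,d,h)$ is decidable in polynomial time in the following cases:*

1. *$r=2$, and $h=2$ or $d+h\le8$;*
2. *$r=3$ and $d=2$.*

*In all other cases it is PSPACE-complete. Moreover, QAC decides $\mathcal G(2,d,h)$ iff $h=2$ or $d+h\le7$.*

*Proof.* The classes grow with each parameter. Theorems 3 and 5 cover $r\ge3$, and Theorem 1 covers $r=h=2$.

Let $r=2$ and $h\ge3$. If $d+h\le7$, the class lies in $\mathcal G(2,4,3)$. If $d+h=8$, it is $\mathcal G(2,4,4)$ or $\mathcal G(2,5,3)$. Theorem 2 covers these cases. If $d+h\ge9$, the class contains one of those in Theorem 4. Finally, if $d+h\ge8$, it contains one of the problems in Example 1. □

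### Weaker forms of convexity

The broken-triangle property is needed only in the direction of the prefix. In contrast, neither hypothesis of Theorem 1 can be made directional. Nor can its lines and trees be replaced by graphs with a cycle.

**Theorem 7.** *Satisfiability of binary QCSPs is PSPACE-complete under each of the following restrictions:*

1. *Domains have size three, the network is strongly path consistent, and $S_x(p)$ is an interval whenever $p$ belongs to a variable before $x$.*
2. *Domains have size three, and the network is row convex and directionally globally consistent.*
3. *Domains have size at most five, the network is globally consistent, and the support sets at each variable are arcs of a circular order.*
4. *Domains have size at most six, the network is globally consistent, and the support sets at each variable are connected in a graph with at most one cycle.*

*Proof.* (1) Take a source problem and remove its constraints. For each formerly forbidden pair $(p,q)$, append an existential variable $w$ with domain $\{1,2,3\}$. Make $p$ incompatible with $w=1$, and $q$ incompatible with $w=3$. Append one universal variable $u$ with the same domain, and make $u=1$ incompatible with every $w=2$.

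A solution must choose $w\in\{1,3\}$, which is possible iff $p$ and $q$ were not both played. So the problems are equivalent. Every support set omits at most one of three values, which gives strong path consistency. The proper support sets coming from earlier variables are $\{1,2\}$ and $\{2,3\}$.

(2) Take a split form and keep $E$. Replace each constraint of $M$ by a variable $w$ as in (1). For each $w$, append an existential variable $w'$ with the constraint $w'=w$, and order its domain as $2,1,3$. Finally, append $u$ as in (1), but make $u=1$ incompatible with $w'=2$ instead of $w=2$.

The result is equivalent to the split form and is row convex. For directional consistency, note that an original variable has no earlier neighbor. A copy can take the common value of its assigned earlier neighbors, and each $w$, as well as $u$, can take the value $2$.

(3) Apply Lemma 6 to the problems in (1). Every support set still omits at most one value, so it is an arc of any circular order.

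(4) Apply Lemma 7 to a source problem. On the domain of a twin, take the star with center $*$ and add the edge $\lambda\rho$. On an old universal domain, take the star with center $*$. On $D(u)$, take a single edge. All support sets are connected in these graphs. □

Except for the Boolean reduction in Theorem 5, each reduction in this section adds just one universal variable. Starting from 3-colorability, they therefore also prove NP-hardness when only the last variable is universal.

## Conclusions

We have shown that strongly path consistent, row or tree convex binary networks remain tractable under arbitrary quantification. We have also classified globally consistent networks by arity, domain size, and Helly number. For binary networks with $3\le h\le d$, QAC suffices when $d+h\le7$, a stronger polynomial-time algorithm works when $d+h=8$, and the problem is PSPACE-complete when $d+h\ge9$. Unlike the broken-triangle property, row convexity along the prefix alone leaves even strongly path consistent problems PSPACE-complete.

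Our classification uses only numerical parameters of the support sets. It remains open to classify the fixed graphs for which QCSPs on globally consistent binary networks with connected support sets are tractable.
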